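# Online Learning in Strong Norms: A Gaussian Criterion for Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the strong norms in which unregularized online least-squares learning converges. Uniform or $C^s$ convergence of the last iterate is commonly deduced from convergence in the reproducing kernel Hilbert space (RKHS), which restricts the step sizes. We show that the deciding object is the centered Gaussian process $G$ whose covariance is the kernel. The results are of two kinds. First, take any Mercer kernel, any norm between the uniform norm and the RKHS norm, and noisy observations of a target in the RKHS. Then the last iterate converges for all vanishing, nonsummable step sizes if and only if $G$ is bounded in that norm. This follows from upper and lower bounds with universal constants, which assume nothing about eigenvalues or eigenfunctions. Second, we prove functional central limit theorems for the error divided by the square root of the step size. When the noise variance is constant, the limit is a multiple of $G$, whatever the input distribution. For polynomially decaying step sizes this gives exact error asymptotics in the uniform and $C^s$ norms.

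## 1 Introduction

An online learning algorithm uses each observation once and keeps an estimate available at all times. Its theory mostly concerns the average prediction error. A small average error does not control the worst prediction, the location of a maximum, or the derivatives of the estimate. These require convergence in a stronger norm.

We work with regression. Let $X$ be a compact metric space and let $\rho$ be a Borel probability measure on $X\times\mathbb R$, with marginal $\rho_X$ and regression function $f_\rho(x)=\int y\,d\rho(y|x)$. Let $K$ be a Mercer kernel on $X$, let $(\mathcal H_K,\|\cdot\|_K)$ be its RKHS, and write $K_x=K(\cdot,x)$. Given independent observations $z_t=(x_t,y_t)$ from $\rho$ and deterministic step sizes $\eta_t$, the algorithm starts from $f_1=0$ and sets
$$f_{t+1}=f_t-\eta_t\,(f_t(x_t)-y_t)K_{x_t},\qquad t\ge1. \tag{1}$$

Guo and Shi [8] proved that (1) converges in $\mathcal H_K$ with $\eta_t=\eta_1t^{-1/2}$, under regularity and capacity conditions. Their motivation was that this implies convergence in $C^s(X)$ when $K\in C^{2s}$. But if $\mathcal H_K$ is infinite dimensional, slowly decaying step sizes destroy convergence in $\mathcal H_K$. Convergence in $L^2_{\rho_X}$ to a target in $\mathcal H_K$, on the other hand, needs only
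$$\eta_t\to0,\qquad \sum_t\eta_t=\infty. \tag{2}$$
This raises a question about the norms in between. *In which of them does (2) suffice? In particular, for which kernels does it give uniform convergence?*

We answer this completely. The criterion is that the Gaussian process with covariance $K$ be bounded in the given norm, although nothing in the data is Gaussian. Sufficiency rests on an energy inequality. Necessity is harder, because a sum with bounded random coefficients can be much smaller than its Gaussian counterpart. We prove it by combining the Bednorz–Latała theorem with an operator-valued martingale that runs backward in time.

Section 2 states the results and Section 3 compares them with earlier work. Sections 4, 5 and 6 prove the upper bounds, the lower bounds and the limit theorems.

## 2 Main Results

Put $\kappa=\sup_x\sqrt{K(x,x)}$. Throughout, $\rho_X$ charges every nonempty open set, $|y|\le M$ almost surely, $f_\rho\in\mathcal H_K$, and $0<\eta_t\le\kappa^{-2}$. We take $\mathcal H_K$ to be infinite dimensional. The norm of $L^2_{\rho_X}$ is denoted by $\|\cdot\|_\rho$.

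Write $(f\otimes g)h=\langle g,h\rangle_Kf$. The integral operator $L_K=\mathbb E[K_x\otimes K_x]$ satisfies $\langle L_Kf,f\rangle_K=\|f\|_\rho^2$ and $\operatorname{Tr}L_K\le\kappa^2$. Hence $\mathcal H_K$ has an orthonormal basis $\{e_k\}$ with $L_Ke_k=\sigma_ke_k$ and $\sigma_1\ge\sigma_2\ge\dots>0$. Let $Q_n$ be the orthogonal projection onto the span of $e_1,\dots,e_n$, with $Q_0=0$.

Let $\gamma_1,\gamma_2,\dots$ be independent standard normal variables, independent of the data. For a continuous seminorm $N$ on $\mathcal H_K$, set $D_N=\sup_{\|f\|_K\le1}N(f)$ and
$$G_n=\sum_{k\le n}\gamma_ke_k,\qquad w_n(N)=\mathbb EN(G_n),\qquad w(N)=\lim_{n\to\infty}w_n(N)\in[0,\infty].$$
The sequence $w_n(N)$ is nondecreasing, and we call $w(N)$ the *width* of $N$. For the uniform norm we write $w_{n,\infty}$ and $w_\infty$.

Let $U_N=\{g:\langle f,g\rangle_K\le N(f)\text{ for all }f\}$, so that $N(f)=\sup_{g\in U_N}\langle f,g\rangle_K$. The martingales $\langle G_n,g\rangle_K$ converge in mean square to jointly Gaussian variables $G(g)$ with covariance $\langle g,g'\rangle_K$. Therefore
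$$w(N)=\sup_{F\subset U_N\text{ finite}}\mathbb E\max_{g\in F}G(g), \tag{3}$$
and the width does not depend on $\rho_X$. The process $G(x):=G(K_x)$ has covariance $K$. It has a version with bounded paths exactly when $w_\infty<\infty$, and one with continuous paths exactly when $G_n$ converges uniformly almost surely [13].

We call $N$ a *strong norm* if $\|f\|_\infty\le N(f)\le D_N\|f\|_K$ on $\mathcal H_K$. Examples are the uniform norm, the $C^s$ norm when $K\in C^{2s}$, and $\|\cdot\|_K$ itself. The lower bounds require some noise.

**Assumption 1.** *There is $\tau>0$ such that $\mathbb E\big[|y-f_\rho(x)|\,\big|\,x\big]\ge\tau$ almost surely.*

In the next two theorems, $c$ and $C$ are positive universal constants.

**Theorem 1.** *Let $N$ be a strong norm.*

*(a) If $w(N)<\infty$, then $\mathbb EN(f_t-f_\rho)^2\to0$ for all step sizes satisfying (2).*

*(b) If $w(N)=\infty$, there is a nonincreasing sequence $\{\eta_t^*\}\subset(0,\kappa^{-2}]$ satisfying (2), depending only on $K$, $\rho_X$ and $N$, with the following property. Under Assumption 1, whenever $\eta_t\ge\eta_t^*$ and $\eta_t\to0$,*
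$$\liminf_{t\to\infty}\mathbb P\{N(f_t-f_\rho)\ge c\tau\}\ge c\,\tau^2/M^2 .$$

Thus, with noisy outputs, **online learning converges uniformly for all step sizes satisfying (2) if and only if the Gaussian process with covariance $K$ has bounded paths.** The criterion is the same for convergence in mean square and in probability.

**Example 1.** On the circle, let
$$K(x,x')=1+\sum_{k\ge1}\lambda_k\cos k(x-x'). \tag{4}$$
Take $\lambda_k=k^{-2s-1}(\ln(k+1))^{-p}$ with an integer $s\ge0$ and $p>1$, so that $K\in C^{2s}$. The $s$-th derivative of $G$ is a Gaussian Fourier series whose $j$-th dyadic block of coefficients has $\ell^2$ norm of order $j^{-p/2}$. Such a series is bounded exactly when these norms are summable [11]. So (2) guarantees convergence in $C^s$ if and only if $p>2$.

Theorem 1 follows from quantitative bounds. Let $\overline\eta_{m,t}$ and $\underline\eta_{m,t}$ be the largest and smallest of $\eta_{m+1},\dots,\eta_t$.

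**Theorem 2.** *Let $N$ be any continuous seminorm on $\mathcal H_K$.*

*(a) Suppose $w(N)<\infty$. For every $t$,*
$$\big(\mathbb EN(f_{t+1}-\mathbb Ef_{t+1})^2\big)^{1/2}\le C\,(M+\kappa\|f_\rho\|_K)\,\overline\eta_{0,t}^{\,1/2}\,w(N). \tag{5}$$
*If $\sum_t\eta_t=\infty$, then*
$$\limsup_{t\to\infty}\big(\mathbb EN(f_t-f_\rho)^2\big)^{1/2}\le CM\,w(N)\limsup_{t\to\infty}\sqrt{\eta_t}. \tag{6}$$

*(b) Suppose Assumption 1 holds. Let $0\le m<t$ and $n\ge1$ satisfy $\sigma_n\sum_{i=m+1}^t\eta_i\ge1$, and put*
$$\Delta=\frac{w_n(N)}{\underline\eta_{m,t}^{-1/2}+w_{n,\infty}}.$$
*Then $\big(\mathbb EN(f_{t+1}-f_\rho)^2\big)^{1/2}\ge c\tau\Delta$. If also $\kappa D_N\overline\eta_{m,t}\le c\Delta$, then*
$$\mathbb P\{N(f_{t+1}-f_\rho)\ge c\tau\Delta\}\ge c\,\tau^2/M^2 .$$

The two parts match. For a constant step size $\eta\le w_\infty^{-2}$, the long-run root mean square error lies between $c\tau\sqrt\eta\,w(N)$ and $CM\sqrt\eta\,w(N)$, for every continuous seminorm $N$.

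The bounds also separate uniform convergence from convergence in $\mathcal H_K$. Suppose Assumption 1 holds, $w_\infty<\infty$, $\sigma_k\asymp k^{-1/\beta}$, and $\eta_t=\eta_1t^{-\theta}$ with $0<\theta<1$. Part (b), with $m=0$ and $n\asymp t^{\beta(1-\theta)}$, gives
$$\mathbb E\|f_{t+1}-f_\rho\|_K^2\gtrsim t^{\beta(1-\theta)-\theta}.$$
For $\theta<\beta/(1+\beta)$, the error in $\mathcal H_K$ therefore tends to infinity while the uniform error tends to zero.

**Example 2.** The term $w_{n,\infty}$ in Theorem 2(b) and the condition $N\ge\|\cdot\|_\infty$ in Theorem 1(b) are both needed. Let $X=\{0\}\cup\{1/j:j\ge1\}$ and $c_j=(\ln(j+2))^{-1/8}$. Set $K(1/j,1/j)=c_j^2$ and $K=0$ elsewhere. Each update replaces $f_t(x_t)$ by a convex combination of itself and $y_t$. Hence $\|f_t\|_\infty\le M$, although $w_\infty=\infty$. Now take $N(f)=\sup_jc_j|f(1/j)|$. Then $w(N)=\mathbb E\sup_jc_j^2|\gamma_j|=\infty$. Yet under (2), the bound (6) gives convergence at each point, and with $\|f_t\|_\infty\le M$ this gives convergence in $N$.

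We next describe the distribution of the error. Define an operator $\Sigma$ on $\mathcal H_K$ by
$$\langle\Sigma g,h\rangle_K=\int_0^\infty\!\!\int_X\operatorname{Var}(y|x)\,(e^{-uL_K}g)(x)\,(e^{-uL_K}h)(x)\,d\rho_X(x)\,du .$$
Since $\int_0^\infty\|e^{-uL_K}g\|_\rho^2\,du=\frac12\|g\|_K^2$, we have $\Sigma\preceq\frac{M^2}2I$. Under Assumption 1 we also have $\Sigma\succeq\frac{\tau^2}2I$. Let $\{\zeta_k\}$ be a centered Gaussian sequence with $\mathbb E\zeta_j\zeta_k=\langle\Sigma e_j,e_k\rangle_K$, and let $\Gamma=\sum_k\zeta_ke_k$. If $\operatorname{Var}(y|x)=\varsigma^2$ is constant, then $\Gamma$ has the law of $\varsigma G/\sqrt2$. Denote by $B_N$ the completion of $\mathcal H_K$ in a strong norm $N$.

**Theorem 3.** *Run (1) for $T$ steps with a constant step size $\eta=\eta(T)$, where $\eta\to0$ and $\eta T\to\infty$. If $G_n$ converges almost surely in $B_N$, then the series $\Gamma$ converges in mean in $B_N$, and*
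$$\eta^{-1/2}(f_{T+1}-\mathbb Ef_{T+1})\longrightarrow\Gamma\quad\text{in distribution in }B_N.$$
*Conversely, under Assumption 1, if the left side converges in distribution in $B_N$, then $G_n$ converges almost surely in $B_N$.*

In particular, with noisy outputs this central limit theorem holds in $C(X)$ if and only if $G$ has continuous paths. Polynomially decaying step sizes must also forget the early, large updates quickly enough. This calls for quantitative conditions.

**Assumption 2.** *We have $f_\rho=L_K^ru_\rho$ with $r\ge\frac12$ and $u_\rho\in L^2_{\rho_X}$. Moreover, $\sup_x\sum_k\sigma_k^{\beta-1}e_k(x)^2<\infty$ for some $0<\beta<1$.*

The second condition is the embedding property of [5]. It is a uniform version of the condition $\operatorname{Tr}(L_K^\beta)<\infty$ of [8], which follows from it by integrating over $x$. By the Cauchy–Schwarz inequality, it gives $\|f\|_\infty\lesssim\|L_K^{(1-\beta)/2}f\|_K$.

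**Assumption 3.** *The strong norm $N$ satisfies $N(f)\lesssim\|L_K^{\alpha/2}f\|_K$ for some $\alpha>0$. It has the form $N(f)=\sup_{g\in U}|\langle f,g\rangle_K|$, where the $\delta$-covering numbers of $U$ in $\mathcal H_K$ grow at most polynomially in $1/\delta$.*

If $X\subset\mathbb R^d$, $K$ is Hölder continuous and Assumption 2 holds, the uniform norm satisfies this with $\alpha=1-\beta$ and $U=\{K_x:x\in X\}$. For the $C^s$ norm, $U$ consists of the derivatives of $K_x$ in $x$.

**Theorem 4.** *Suppose Assumptions 2 and 3 hold, and put $q=\alpha+\min\{2r-1,1-\beta\}$. Let $\eta_t=\eta_1t^{-\theta}$ with $0<\theta<q/(1+q)$. Then $\eta_t^{-1/2}(f_{t+1}-f_\rho)$ converges in distribution to $\Gamma$ in $B_N$, and*
$$\lim_{t\to\infty}\eta_t^{-1}\,\mathbb EN(f_{t+1}-f_\rho)^2=\mathbb EN(\Gamma)^2<\infty .$$

For the uniform norm and constant noise variance $\varsigma^2>0$, this gives asymptotically exact confidence bands $f_{t+1}\pm\varsigma z\sqrt{\eta_t/2}$. Here $z$ is a quantile of $\|G\|_\infty$ and depends only on the kernel and the level.

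**Example 3.** Take (4) with $\lambda_k=k^{-1/\beta_0}$, $0<\beta_0<1$, uniform $\rho_X$, and $r\ge1-\beta_0/2$. Every $\beta\in(\beta_0,1)$ is admissible. Theorem 4 gives $\mathbb E\|f_{t+1}-f_\rho\|_\infty^2=O(t^{-\theta})$ for all
$$0<\theta<\theta_0:=\frac{2-2\beta_0}{3-2\beta_0}.$$
Under Assumption 1 this threshold is sharp. Put $\Pi=\prod_{j=2}^t(I-\eta_jL_K)$, so that $\mathbb E[f_{t+1}-f_\rho\,|\,z_1]=\Pi(\eta_1y_1K_{x_1}-f_\rho)$. Evaluating at $x_1$ and using Jensen's inequality gives
$$\mathbb E\|f_{t+1}-f_\rho\|_\infty^2\ge\eta_1^2\tau^2\big(\operatorname{Tr}(L_K\Pi)\big)^2\gtrsim t^{-2(1-\beta_0)(1-\theta)}.$$
For $\theta_0<\theta<1$, this is of larger order than $t^{-\theta_0}$. For $\theta\le\theta_0$, Theorem 2(b) with $n=1$ gives a lower bound of order $t^{-\theta}$. So $\theta_0$ is the supremum of the exponents attainable with these step sizes.

## 3 Related Work

Ying and Pontil [21] gave a capacity independent analysis of (1). Guo and Shi [8] assumed $\operatorname{Tr}(L_K^\beta)<\infty$ and $r>\frac12$, and obtained for $\eta_t=\eta_1t^{-1/2}$
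$$\mathbb E\|f_{t+1}-f_\rho\|_K^2=O\big(t^{-\min\{2r-1,\,1-\beta\}/2}(\ln t)^2\big).$$
In Example 3, this yields uniform rates with exponents below $(1-\beta_0)/2$, which is always smaller than $\theta_0$. For $\beta_0=\frac12$ the two exponents are $\frac14$ and $\frac12$. Other work has obtained optimal rates for averaged iterates [4], sharpened the RKHS rates [6, 7], attained minimax prediction rates with horizon-dependent schedules [15], and treated noiseless data in a scale of Hilbert norms [2]. Step-size conditions for convergence of the risk appear in [14].

Hilbert norms cannot give Theorem 1(a) for the uniform norm in general. If a Hilbertian strong norm $N$ has finite width, then both maps $\mathcal H_K\to B_N\to L^2_{\rho_X}$ are Hilbert–Schmidt, which forces $\sum_k\sqrt{\sigma_k}<\infty$ (compare [18]). This fails for the Brownian and Laplace kernels with uniform inputs, although both have $w_\infty<\infty$.

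The closest work in the uniform norm is that of Liu, Shang and Yang [16]. They study the averaged iterate with Gaussian noise, polynomial eigenvalue decay, and uniformly bounded Lipschitz eigenfunctions, and they construct bootstrap confidence bands. For batch methods, uniform rates under embedding conditions are proved in [5], and nearly minimax bands in [3]. These are sufficient conditions for particular classes of kernels. We know of no earlier characterization of the kernels or norms for which (1) converges, and no earlier two-sided bound for arbitrary norms. Our rates describe the last iterate of (1) and are not claimed to be minimax. Theorem 1 concerns the class (2) as a whole, and particular schedules may converge even when the width is infinite.

Several ideas are borrowed. The energy inequality (8) is a form of the energy relation for the LMS filter [10], and it also underlies the infinite-dimensional Kaczmarz algorithm [12]. In finite dimensions, it is classical that the steady-state error of LMS has approximately isotropic covariance [20]. Theorems 3 and 4 extend this to a setting with no spectral gap, where the limit lies outside the Hilbert space. The lower bound uses the theorem of Bednorz and Latała [1]. Lemma 5.2 is a dimension-free inequality of the type introduced by Rudelson [17]. Its proof adapts the convexity method of Talagrand and van Handel (see [9]), and we claim no novelty for it.

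## 4 Convergence Analysis in Norms of Finite Width

We start from an error decomposition that keeps the random products intact. Put $\varepsilon_i=y_i-f_\rho(x_i)$ and
$$A_i=I-\eta_iK_{x_i}\otimes K_{x_i},\qquad P_{i,t}=A_t\cdots A_{i+1},\qquad \Pi_{i,t}=\mathbb EP_{i,t}=\prod_{j=i+1}^t(I-\eta_jL_K).$$
Empty products equal $I$, and all these operators are contractions. With $t$ fixed, write
$$v_i=\eta_iP_{i,t}K_{x_i},\qquad S_i=\sum_{j=i+1}^t\eta_j .$$

**Proposition 4.1.** *For $0\le m<t$,*
$$f_{t+1}-f_\rho=P_{m,t}(f_{m+1}-f_\rho)+\sum_{i=m+1}^t\varepsilon_iv_i, \tag{7}$$
$$\sum_{i=m+1}^t\eta_i^{-1}\,v_i\otimes v_i\preceq I. \tag{8}$$
*For every continuous seminorm $N$ and every $p\ge1$,*
$$\Big(\mathbb EN\Big(\sum_{i=m+1}^t\varepsilon_iv_i\Big)^p\Big)^{1/p}\le C_pM\,\overline\eta_{m,t}^{\,1/2}\,w(N). \tag{9}$$

We use three standard facts from [13]. Here $\{h_i\}$ is a finite family of vectors, and $\xi_i$ always denotes independent uniform signs.

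* *Contraction.* For $|c_i|\le1$ and $p\ge1$, $\mathbb EN(\sum c_i\xi_ih_i)^p\le\mathbb EN(\sum\xi_ih_i)^p$, and likewise with $\gamma_i$ in place of $\xi_i$. Also $\mathbb EN(\sum\xi_ih_i)\le\sqrt{\pi/2}\,\mathbb EN(\sum\gamma_ih_i)$.
* *Kahane's inequality.* $(\mathbb EN(\sum\xi_ih_i)^p)^{1/p}\le C_p\,\mathbb EN(\sum\xi_ih_i)$.
* *Sudakov–Fernique.* If every increment of one centered Gaussian process has variance at most that of the corresponding increment of another, then its expected supremum is at most that of the other.

The last fact and (3) give
$$\sum_ih_i\otimes h_i\preceq\lambda I\quad\Longrightarrow\quad\mathbb EN\Big(\sum_i\gamma_ih_i\Big)\le\sqrt\lambda\,w(N). \tag{10}$$
For a single vector, this says $D_N\le\sqrt{\pi/2}\,w(N)$.

**Proof of Proposition 4.1.** Iterating $f_{i+1}-f_\rho=A_i(f_i-f_\rho)+\eta_i\varepsilon_iK_{x_i}$ gives (7). Since $\eta_i\kappa^2\le1$,
$$I-A_i^2=\eta_i\big(2-\eta_iK(x_i,x_i)\big)K_{x_i}\otimes K_{x_i}\succeq\eta_iK_{x_i}\otimes K_{x_i}. \tag{11}$$
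As $P_{i-1,t}=P_{i,t}A_i$, it follows that
$$\eta_i^{-1}v_i\otimes v_i\preceq P_{i,t}P_{i,t}^*-P_{i-1,t}P_{i-1,t}^* .$$
Summing over $i$ proves (8).

Now condition on the inputs. The $v_i$ become fixed, and the $\varepsilon_i$ are independent and centered. Let $\tilde\varepsilon_i$ be conditionally independent copies. The differences $\varepsilon_i-\tilde\varepsilon_i$ are symmetric and bounded by $2M$. By Jensen's inequality and contraction, the conditional $p$-th moment of $N(\sum\varepsilon_iv_i)$ is at most $(2M)^p\,\mathbb E_\xi N(\sum\xi_iv_i)^p$. Apply Kahane's inequality, pass from signs to Gaussians, and use (10) with $\lambda=\overline\eta_{m,t}$, which (8) allows. This gives (9). ∎

The next lemma controls the first term of (7).

**Lemma 4.1.** *For $f\in\mathcal H_K$,*
$$\mathbb E\|(P_{m,t}-\Pi_{m,t})f\|_K^2\le\kappa^2\,\overline\eta_{m,t}\|f\|_K^2 .$$
*If $\sum_t\eta_t=\infty$, then $\mathbb E\|P_{m,t}f\|_K^2\to0$ as $t\to\infty$.*

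**Proof.** Put $u_j=P_{m,j-1}f$ for $j>m$. By (11), $\|u_{j+1}\|_K^2\le\|u_j\|_K^2-\eta_ju_j(x_j)^2$. Hence
$$\sum_{j>m}\eta_j\,\mathbb E\|u_j\|_\rho^2\le\|f\|_K^2 .$$
For $m\le l<t$,
$$u_{t+1}=\Pi_{l,t}u_{l+1}+\sum_{j=l+1}^t\eta_j\Pi_{j,t}(L_K-K_{x_j}\otimes K_{x_j})u_j .$$
The summands are martingale differences, so the sum has mean square norm at most $\kappa^2\sum_{j=l+1}^t\eta_j^2\,\mathbb E\|u_j\|_\rho^2$. Taking $l=m$ proves the first claim.

For the second, the same bound is at most $\sum_{j>l}\eta_j\mathbb E\|u_j\|_\rho^2$, which tends to zero as $l\to\infty$. For fixed $l$, the contractions $\Pi_{l,t}$ tend to zero strongly, because every $\sigma_k$ is positive. Let $t\to\infty$ and then $l\to\infty$. ∎

**Proof of Theorems 2(a) and 1(a).** By (7) with $m=0$,
$$f_{t+1}-\mathbb Ef_{t+1}=-(P_{0,t}-\Pi_{0,t})f_\rho+\sum_{i=1}^t\varepsilon_iv_i .$$
So (5) follows from Lemma 4.1, the bound $D_N\le\sqrt{\pi/2}\,w(N)$, and (9).

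For (6), fix $m$. The vector $f_{m+1}-f_\rho$ is bounded in $\mathcal H_K$ and independent of $P_{m,t}$. By Lemma 4.1 and dominated convergence, the first term of (7) tends to zero in mean square. By (9), the left side of (6) is therefore at most $CMw(N)\sup_{i>m}\sqrt{\eta_i}$. Letting $m\to\infty$ proves (6), and Theorem 1(a) follows. ∎

## 5 Lower Bounds and Norms of Infinite Width

Fix $N,m,t,n$ as in Theorem 2(b). We may assume $\Delta>0$. We reveal the inputs in reverse order, using the $\sigma$-fields $\mathcal G_j=\sigma(x_{j+1},\dots,x_t)$ for $j=t,t-1,\dots,m$. The quantity
$$b_j=\mathbb E_\xi N\Big(\sum_{i=j+1}^t\xi_iv_i\Big)$$
is $\mathcal G_j$-measurable. The following estimate is the main step.

**Proposition 5.1.** *There is a universal $c_1>0$ with the following property. If $J$ takes values in $\{m,\dots,t\}$ and $\{J=j\}\in\mathcal G_j$ for every $j$, then*
$$(\mathbb Eb_J^2)^{1/2}\ge c_1\big(1-e^{-1}-\mathbb P\{J>m\}\big)\Delta .$$

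Its proof needs two lemmas. The first compares Gaussian sums with sums of signs.

**Lemma 5.1.** *Let $h_1,\dots,h_d\in\mathcal H_K$, and let $Y\in\mathbb R^d$ be centered Gaussian with covariance at most $\Lambda I$. Then*
$$\mathbb EN\Big(\sum_iY_ih_i\Big)\le C_0\Big(\mathbb E\max_i|Y_i|+\sqrt\Lambda\Big)\,\mathbb EN\Big(\sum_i\xi_ih_i\Big).$$

**Proof.** Theorem 1.1 of [1] states the following. If $V\subset\mathbb R^d$ and $b=\mathbb E\sup_{u\in V}\sum_i\xi_iu_i$ is finite, then $V\subset V_1+V_2$, where
$$\sup_{u\in V_1}\sum_i|u_i|\le C_0b,\qquad \mathbb E\sup_{u\in V_2}\sum_i\gamma_iu_i\le C_0b,$$
and $C_0$ is universal. Apply it to $V=\{(\langle h_i,g\rangle_K)_i:g\in U_N\}$. Then
$$N\Big(\sum_iY_ih_i\Big)\le C_0b\max_i|Y_i|+\sup_{u\in V_2}\sum_iY_iu_i .$$
By Sudakov–Fernique, the last term has expectation at most $C_0b\sqrt\Lambda$. ∎

The second lemma will bound $\Lambda$. It must contain no logarithm of the dimension.

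**Lemma 5.2.** *Let $\|\cdot\|_*$ be a norm on $\mathbb R^n$, and put $\ell=\mathbb E\|(\gamma_1,\dots,\gamma_n)\|_*$. Let $a_i$ be finitely many independent random vectors such that $|\langle a_i,h\rangle|\le\|h\|_*$ for all $h$. If $\sum_i\mathbb E[a_i\otimes a_i]\preceq\mu I$, then*
$$\mathbb E\Big\|\sum_ia_i\otimes a_i\Big\|\le C(\mu+\ell^2)$$
*with a universal $C$.*

**Proof.** Write $|\cdot|$ for the Euclidean norm. By scaling we may take $\ell=1$. Then $\|h\|_*\le\sqrt{\pi/2}\,|h|\le2|h|$. Put $\delta_j=2^{1-j}$.

**Step 1: a union bound.** The dual Sudakov inequality [13, Chapter 3] says that the Euclidean unit ball is covered by at most $\exp(C\ell^2/\delta^2)$ balls of $\|\cdot\|_*$-radius $\delta$. So for integers $j,k\ge1$, the Euclidean ball of radius $\sqrt k\,\delta_j$ has a $\delta_j/2$-net $\mathcal N_{j,k}$ in $\|\cdot\|_*$ with at most $e^{C_1k}$ points.

Let $\pi(p,\delta)$ be the point of least Euclidean norm in the convex set $\{h:\|h-p\|_*\le\delta\}$. Every $h$ in this set satisfies
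$$|h-\pi(p,\delta)|^2\le|h|^2-|\pi(p,\delta)|^2. \tag{12}$$

Set $p_0=0$. A *chain* of length $j\ge1$ is a sequence $(k_1,p_1,\dots,k_j,p_j)$ with
$$p_l\in\pi(p_{l-1},2\delta_{l-1})+\mathcal N_{l,k_l}\qquad(1\le l\le j).$$
Its *cost* is $(C_1+2)\sum_{l\le j}k_l$. The sum of $e^{-\mathrm{cost}}$ over all chains is at most $\sum_{j\ge1}(e^2-1)^{-j}<1$.

For each chain of length $j$, put $\nu=\#\{i:|\langle a_i,p_j\rangle|>2\delta_j\}$. This is a sum of independent indicators, so $\mathbb Ee^\nu\le e^{2\mathbb E\nu}$. Therefore
$$H=\sup_{\text{chains}}(\nu-2\mathbb E\nu-\mathrm{cost})_+$$
satisfies $\mathbb Ee^H\le2$, and hence $\mathbb EH\le1$.

**Step 2: approximation by chains.** Fix $g$ with $|g|\le1$. The function $F(\delta)=|\pi(g,\delta)|^2$ is nonincreasing with values in $[0,1]$. Thus the numbers $d_j=F(\delta_j/2)-F(8\delta_j)$ are nonnegative and $\sum_{j\ge1}d_j\le4$. Put $k_j=1+\lfloor d_j/\delta_j^2\rfloor$.

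We construct chain points with $\|g-p_j\|_*\le\delta_j$. This holds for $j=0$. Given $p_{j-1}$, let $h=\pi(g,\delta_j/2)$ and $h'=\pi(p_{j-1},2\delta_{j-1})$. Then $\|h-p_{j-1}\|_*\le2\delta_{j-1}$ and $\|h'-g\|_*\le8\delta_j$. By (12),
$$|h-h'|^2\le|h|^2-|h'|^2\le d_j\le k_j\delta_j^2 .$$
So some $p_j\in h'+\mathcal N_{j,k_j}$ satisfies $\|p_j-h\|_*\le\delta_j/2$, and then $\|g-p_j\|_*\le\delta_j$. Moreover,
$$\sum_{j\ge1}\delta_j^2\sum_{l\le j}k_l=\frac43\sum_{l\ge1}\delta_l^2k_l\le\frac43\Big(\frac43+4\Big)\le8 .$$

**Step 3: summation over scales.** For $|z|\le2$,
$$z^2\le36\sum_{j\ge1}\delta_j^2\,\mathbf 1_{\{|z|>3\delta_j\}},\qquad \sum_{j\ge1}\delta_j^2\,\mathbf 1_{\{|z|>\delta_j\}}\le\tfrac43z^2 .$$
Let $\nu_j$ be the count for the chain of length $j$ from Step 2. It lies between $\#\{i:|\langle a_i,g\rangle|>3\delta_j\}$ and $\#\{i:|\langle a_i,g\rangle|>\delta_j\}$. In particular, $\sum_j\delta_j^2\,\mathbb E\nu_j\le\frac43\mu$. By the definition of $H$,
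$$\sum_i\langle a_i,g\rangle^2\le36\sum_j\delta_j^2\nu_j\le36\Big(\frac83\mu+8(C_1+2)+\frac43H\Big).$$
The right side does not depend on $g$. Take the supremum over $g$ and then the expectation. ∎

**Proof of Proposition 5.1.** We feed the algorithm artificial outputs taken from $G_n$, introducing each eigenfunction just early enough for it to be learned by time $t$.

**Step 1: the artificial outputs.** For $m<i\le t$, let $E_i$ be the orthogonal projection onto the span of
$$\{e_k:\ k\le n,\ \sigma_kS_i<1\},$$
and put $a_i=E_iK_{x_i}$. These projections increase with $i$, and each has the form $Q_n-Q_l$. For $k\le n$, let $i_k$ be the first index $i>m$ with $E_ie_k=e_k$. Since $\sigma_kS_m\ge1$ and $\eta_i\sigma_k\le1$,
$$1\le\sigma_k\sum_{i=i_k}^t\eta_i\le2. \tag{13}$$
The upper bound gives
$$\sum_{i=m+1}^t\mathbb E[a_i\otimes a_i]=\sum_{i=m+1}^tL_KE_i\preceq 2\,\underline\eta_{m,t}^{-1}\,I .$$

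On the range of $Q_n$, define $\|h\|_*=\max_{0\le l\le n}\|(Q_n-Q_l)h\|_\infty$. Then $|\langle a_i,h\rangle_K|=|(E_ih)(x_i)|\le\|h\|_*$. The vectors $(Q_n-Q_l)G_n$ are partial sums of independent symmetric terms, so Lévy's maximal inequality gives $\ell:=\mathbb E\|G_n\|_*\le2w_{n,\infty}$. By Lemma 5.2, the random variable $\Lambda=\|\sum_{i=m+1}^ta_i\otimes a_i\|$ satisfies
$$\ell+(\mathbb E\Lambda)^{1/2}\le C\big(\underline\eta_{m,t}^{-1/2}+w_{n,\infty}\big). \tag{14}$$

**Step 2: a backward martingale.** Define deterministic operators by
$$R_m=0,\qquad R_j=(I-\eta_jL_K)R_{j-1}+\eta_jL_KE_j .$$
They are diagonal. If $k\le n$ and $j\ge i_k$, then
$$R_je_k=\Big(1-\prod_{i=i_k}^j(1-\eta_i\sigma_k)\Big)e_k ,$$
and otherwise $R_je_k=0$. Thus $0\preceq R_j\preceq I$, and $E_iR_j=R_j$ for $i>j$. The lower bound in (13) gives $R_t\succeq(1-e^{-1})Q_n$.

For $m\le j\le t$, put
$$W_j=\sum_{i=j+1}^tv_i\otimes a_i+P_{j,t}R_j .$$
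This is $\mathcal G_j$-measurable, and $W_t=R_t$. The increment
$$W_{j-1}-W_j=P_{j,t}\big[\eta_j(K_{x_j}\otimes K_{x_j})E_j+A_jR_{j-1}-R_j\big]$$
has mean zero given $\mathcal G_j$, by the definition of $R_j$. Optional stopping gives $\mathbb EW_J=R_t$. By contraction and Jensen's inequality,
$$(1-e^{-1})\,w_n(N)\le\mathbb EN(R_tG_n)\le\mathbb EN(W_JG_n). \tag{15}$$

**Step 3: comparison with signs.** Telescoping gives $P_{j,t}=I-\sum_{i=j+1}^tv_i\otimes K_{x_i}$. Since $E_iR_j=R_j$ for $i>j$, we obtain
$$W_jG_n=R_jG_n+\sum_{i=j+1}^tY_iv_i,\qquad Y_i=\langle a_i,(I-R_j)G_n\rangle_K .$$
Given the inputs, $Y$ is centered Gaussian with covariance at most $\Lambda I$. By contraction,
$$\mathbb E_\gamma\max_i|Y_i|\le\mathbb E\|(I-R_j)G_n\|_*\le\ell,\qquad \mathbb EN(R_jG_n)\le w_n(N)\mathbf 1_{\{j>m\}} .$$
Hence Lemma 5.1 gives, for every $j$ and all inputs,
$$\mathbb E_\gamma N(W_jG_n)\le w_n(N)\mathbf 1_{\{j>m\}}+C_0\,b_j\,(\ell+\sqrt\Lambda).$$
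Set $j=J$ and average over the inputs. With (15) and the Cauchy–Schwarz inequality, this yields
$$\big(1-e^{-1}-\mathbb P\{J>m\}\big)w_n(N)\le C_0\,(\mathbb Eb_J^2)^{1/2}\big(\ell+(\mathbb E\Lambda)^{1/2}\big).$$
Now apply (14). ∎

**Proof of Theorem 2(b).** Let $\tilde f_{t+1}$ be the iterate obtained by resampling $y_{m+1},\dots,y_t$ independently given the inputs. It has the same law as $f_{t+1}$. By (7),
$$\Theta:=N\Big(\sum_{i=m+1}^t(\varepsilon_i-\tilde\varepsilon_i)v_i\Big)\le N(f_{t+1}-f_\rho)+N(\tilde f_{t+1}-f_\rho). \tag{16}$$
Given the inputs, the coefficients $\varepsilon_i-\tilde\varepsilon_i$ are independent, symmetric and bounded by $2M$, with mean absolute value at least $\tau$. Jensen's inequality, contraction and Kahane's inequality give
$$\mathbb E[\Theta\,|\,\mathcal G_m]\ge\tau b_m,\qquad \mathbb E[\Theta^2\,|\,\mathcal G_m]\le CM^2b_m^2. \tag{17}$$
Proposition 5.1 with $J\equiv m$ gives $(\mathbb Eb_m^2)^{1/2}\ge c_1\Delta/2$. Together with (16) and (17), this proves the mean square bound.

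For the probability bound, put $\lambda=c_1\Delta/8$ and suppose $\kappa D_N\overline\eta_{m,t}\le\lambda$. We have $b_t=0$ and
$$b_j\le b_{j-1}\le b_j+N(v_j)\le b_j+\lambda .$$
Let $J$ be the largest $j$ with $b_j>\lambda$, and let $J=m$ if there is none. Then $b_J\le2\lambda$, so Proposition 5.1 gives
$$\mathbb P\{b_m>\lambda\}\ge\mathbb P\{J>m\}\ge1-e^{-1}-\tfrac14>\tfrac13 .$$
On $\{b_m>\lambda\}$, the Paley–Zygmund inequality and (17) show that $\Theta\ge\tau\lambda/2$ with conditional probability at least $\tau^2/(4CM^2)$. By (16),
$$\mathbb P\{N(f_{t+1}-f_\rho)\ge\tau\lambda/4\}\ge\frac{\tau^2}{24CM^2}. \qquad ∎$$

**Proof of Theorem 1(b).** Put $h_l=\kappa^{-2}/l$. Since $w(N)=\infty$, we can choose $n_l$ with $w_{n_l}(N)\ge h_{l+1}^{-1/2}$. Choose integers $0=t_0<t_1<\cdots$ with $\sigma_{n_l}h_l(t_l-t_{l-1})\ge1$, and set $\eta_t^*=h_l$ for $t_{l-1}<t\le t_l$. Each block contributes at least $1/\sigma_1$ to $\sum_t\eta_t^*$, so (2) holds.

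Let $\eta_t\ge\eta_t^*$ and $\eta_t\to0$. For $t_l\le t\le t_{l+1}$, apply Theorem 2(b) with $m=t_{l-1}$ and $n=n_l$. We have $\underline\eta_{m,t}\ge h_{l+1}$, and $w_{n,\infty}\le w_n(N)$ because $N$ is strong. Hence $\Delta\ge\frac12$. Since $\overline\eta_{m,t}\to0$, the probability bound applies for all large $t$. ∎

## 6 Convergence in Distribution

In this section the step sizes are either those of Theorem 3, with $t=T$, or $\eta_i=\eta_1i^{-\theta}$ with $0<\theta<1$. Constants may depend on the problem, but not on $i$ or $t$. We use the martingale decomposition of [8, 21], which gives $\mathbb Ef_{t+1}-f_\rho=-\Pi_{0,t}f_\rho$ and
$$Z_t:=\eta_t^{-1/2}(f_{t+1}-\mathbb Ef_{t+1})=\eta_t^{-1/2}\sum_{i=1}^t\eta_i\Pi_{i,t}\mathcal B_i. \tag{18}$$
Here $\mathcal B_i=(y_i-f_i(x_i))K_{x_i}+L_K(f_i-f_\rho)$ has mean zero given $z_1,\dots,z_{i-1}$. Write $\Gamma_n=\sum_{k\le n}\zeta_ke_k$ and $N_n(f)=N((I-Q_n)f)$.

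**Lemma 6.1.** *For each $n$, $Q_nZ_t$ converges in distribution to $\Gamma_n$.*

**Proof.** In both cases $\eta_t\to0$, $S_0\to\infty$, and $\eta_i\le C\eta_t(1+S_i)^C$. For polynomial step sizes, the last bound holds because
$$\eta_i\le2\eta_t\ \text{ for } i>t/2,\qquad S_i\ge ct^{1-\theta}\ \text{ for } i\le t/2. \tag{19}$$
Fix $A>0$. Uniformly over the indices with $S_i\le A$, we have $i/t\to1$ and $\eta_i/\eta_t\to1$. Since $w(\|\cdot\|_\rho)\le\kappa$, Theorem 2(a) and the formula for $\mathbb Ef_i$ show that $\mathbb E\|f_i-f_\rho\|_\rho^2$ is bounded for all $i$, and tends to zero uniformly over those indices.

We have $\|Q_n\Pi_{i,t}\|\le e^{-\sigma_nS_i}$. So the terms of $Q_nZ_t$ with $S_i>A$ have total mean square norm at most
$$C\sum_{S_i>A}\eta_i(1+S_i)^Ce^{-2\sigma_nS_i}\le C_ne^{-\sigma_nA}.$$

In the other terms, replace $\mathcal B_i$ by $\varepsilon_iK_{x_i}$. The differences are again martingale differences, so the mean square error of this replacement is at most
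$$\kappa^2\eta_t^{-1}\sum_{S_i\le A}\eta_i^2\,\mathbb E\|f_i-f_\rho\|_\rho^2\to0 .$$
What remains is a sum of independent centered vectors of norm $O(\sqrt{\eta_t})$. The covariance of its $j$-th and $k$-th coordinates is a Riemann sum converging to
$$\int_0^Ae^{-(\sigma_j+\sigma_k)u}\,du\int_X\operatorname{Var}(y|x)\,e_j(x)e_k(x)\,d\rho_X(x).$$
Apply Lindeberg's theorem and let $A\to\infty$. ∎

Testing against bounded Lipschitz functions now shows that $Z_t\to\Gamma$ in distribution in $B_N$, provided that
$$\Gamma_n\to\Gamma\text{ in mean in }B_N\qquad\text{and}\qquad\lim_{n\to\infty}\sup_t\mathbb EN_n(Z_t)=0. \tag{20}$$
The first condition holds whenever $w(N_n)\to0$. Indeed, (10) gives $\mathbb EN(\Gamma_{n'}-\Gamma_n)\le Mw(N_n)$ for $n'>n$.

**Proof of Theorem 3.** An almost surely convergent Gaussian series converges in mean [13], so $w(N_n)\to0$. Applying (5) to $N_n$ gives the second condition of (20).

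Conversely, suppose $Z_T$ converges in distribution to some $\Gamma'$ in the separable space $B_N$. Each $\varphi\in B_N^*$ equals $\langle\cdot,g\rangle_K$ on $\mathcal H_K$ for some $g$. The seminorm $|\langle\cdot,(I-Q_n)g\rangle_K|$ has width at most $\|(I-Q_n)g\|_K$. By (5) and Lemma 6.1, $\varphi(\Gamma')$ is therefore centered normal with variance $\langle\Sigma g,g\rangle_K$. So $\Gamma'$ is Gaussian and
$$\mathbb E\varphi(G_n)^2\le2\tau^{-2}\,\mathbb E\varphi(\Gamma')^2\qquad\text{for all }\varphi\in B_N^* .$$
By Anderson's inequality, every compact convex symmetric set has at least as much probability under $G_n$ as under $\sqrt2\,\Gamma'/\tau$. Thus $\{G_n\}$ is tight. By the Itô–Nisio theorem, tight partial sums of independent symmetric vectors converge almost surely. ∎

For polynomial step sizes, (5) involves $\eta_1$ rather than $\eta_t$. The following moment bound takes its place.

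**Lemma 6.2.** *Suppose Assumption 2 holds, $w_\infty<\infty$, and $\eta_i=\eta_1i^{-\theta}$. Let $\alpha'>0$ satisfy $(\alpha'+1-\beta)(1-\theta)\ge\theta$, and let $p\ge2/\theta$. Then for all $t$ and all $g\in L_K^{\alpha'/2}(\mathcal H_K)$,*
$$\big(\mathbb E|\langle Z_t,g\rangle_K|^p\big)^{1/p}\le C_p\|L_K^{-\alpha'/2}g\|_K .$$

**Proof.** Take $\|L_K^{-\alpha'/2}g\|_K=1$. For $u\ge0$, the spectral theorem gives $\|L_K^u\Pi_{i,t}^2\|\le C_u(1+S_i)^{-u}$. With Assumption 2,
$$\|\Pi_{i,t}g\|_\rho^2\le C(1+S_i)^{-1-\alpha'},\qquad \|\Pi_{i,t}g\|_\infty^2\le C(1+S_i)^{-(\alpha'+1-\beta)} .$$
By (7) and (9), the variables $\Xi_i=M+\|f_i\|_\infty$ are bounded in $L^p$, uniformly in $i$. The martingale difference $d_i=\eta_i\langle\mathcal B_i,\Pi_{i,t}g\rangle_K$ has conditional variance at most $\eta_i^2\Xi_i^2\|\Pi_{i,t}g\|_\rho^2$, and $|d_i|\le2\eta_i\Xi_i\|\Pi_{i,t}g\|_\infty$.

The Burkholder–Rosenthal inequality states that
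$$\mathbb E\Big|\sum_id_i\Big|^p\le C_p\,\mathbb E\Big(\sum_i\mathbb E[d_i^2\,|\,z_1,\dots,z_{i-1}]\Big)^{p/2}+C_p\sum_i\mathbb E|d_i|^p .$$
With Minkowski's inequality, it bounds $(\mathbb E|\sum_id_i|^p)^{2/p}$ by a constant times
$$\sum_i\eta_i^2(1+S_i)^{-1-\alpha'}+\Big(\sum_i\eta_i^p(1+S_i)^{-p(\alpha'+1-\beta)/2}\Big)^{2/p}.$$

Split both sums at $t/2$ and use (19). Since $\sum_i\eta_i(1+S_i)^{-1-\alpha'}\le C$, the indices $i>t/2$ contribute $O(\eta_t+t^{2/p}\eta_t^2)=O(\eta_t)$. Since $\sum_i\eta_i^p<\infty$, the other indices contribute at most
$$Ct^{-(1-\theta)(1+\alpha')}\sum_{i\le t}\eta_i^2+Ct^{-(1-\theta)(\alpha'+1-\beta)} .$$
The second term is $O(\eta_t)$ by hypothesis. If $\theta>\frac12$, the first is dominated by the second. If $\theta\le\frac12$, the first is $O(t^{-\theta-\alpha'(1-\theta)}\ln(et))=O(\eta_t)$. ∎

**Proof of Theorem 4.** Since $q(1-\theta)>\theta$, we can choose $\alpha'\in(0,\alpha)$ as in Lemma 6.2. Assumption 3 gives $\sup_{g\in U}\|L_K^{-\alpha/2}g\|_K<\infty$. Hölder's inequality gives
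$$\|L_K^{-\alpha'/2}h\|_K\le\|L_K^{-\alpha/2}h\|_K^{\alpha'/\alpha}\,\|h\|_K^{1-\alpha'/\alpha}.$$
Hence, in the norm $\|L_K^{-\alpha'/2}\cdot\|_K$, the sets $(I-Q_n)U\cup\{0\}$ have $\delta$-covering numbers at most $C(1+\delta^{-d})$, with $C$ and $d$ independent of $n$. Their diameters are at most $\delta_n=C\sigma_{n+1}^{(\alpha-\alpha')/2}$.

We use the entropy bound of [19, Corollary 2.2.5]. If a separable process has $L^p$ increments bounded by a metric with covering numbers $\mathcal N(\delta)$, then its oscillation has $L^p$ norm at most $C_p\int_0^{\mathrm{diam}}\mathcal N(\delta)^{1/p}d\delta$. Fix $p>\max\{d,2/\theta\}$.

Applied to the Gaussian process $G(g)$, this bound gives $w(N_n)\le C\delta_n^{1-d/p}$. In particular, $w_\infty\le w(N)<\infty$ and $w(N_n)\to0$. Lemma 6.2 is therefore available, and the same entropy bound applied to $\langle Z_t,g\rangle_K$ gives
$$\sup_t\big(\mathbb EN_n(Z_t)^p\big)^{1/p}\le C\delta_n^{1-d/p},\qquad n\ge0 .$$
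Thus (20) holds, and $Z_t\to\Gamma$ in distribution. The case $n=0$ shows that $N(Z_t)^2$ is uniformly integrable, so $\mathbb EN(Z_t)^2\to\mathbb EN(\Gamma)^2$.

Finally, the bias satisfies
$$N(\Pi_{0,t}f_\rho)^2\le C\,\|L_K^{\alpha+2r-1}\Pi_{0,t}^2\|\,\|u_\rho\|_\rho^2\le Ct^{-(1-\theta)(\alpha+2r-1)}=o(\eta_t).$$
So $\mathbb Ef_{t+1}$ may be replaced by $f_\rho$ in both conclusions. ∎
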